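# CODERIVATIVES IN BILEVEL PROGRAMMING AND THE POLYNOMIAL HIERARCHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions for ill-posed bilevel programs are expressed through the coderivative of the lower-level solution map, and Newton-type methods for these conditions call for the coderivative of the next order. This paper determines the computational complexity of these objects at every order. We consider linear and convex quadratic lower-level problems with rational data, whose linear costs and right-hand sides are affine in the leader's variable. For each fixed $k\ge1$, deciding membership in the coderivative of order $k$ is $\Sigma^p_{k+1}$-complete. For linear lower-level problems with a fixed feasible set it is $\Sigma^p_k$-complete, and the iterated normal cones of convex polytopes already reach every level of the polynomial hierarchy. With a linear upper level, checking the coderivative optimality condition at a given point is $\Sigma^p_2$-complete, even with three upper-level variables and unique lower-level solutions. Unless the hierarchy collapses, this check is harder than solving the program globally. Deciding the Aubin property of a one-parameter affine variational inequality is shown to be $\Pi^p_2$-complete.

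## 1. INTRODUCTION

It has been known since the work of Jeroslow [10] that bilevel programs are hard to solve globally. Much of their theory has therefore been built on local tools, above all on the generalized derivatives of Mordukhovich [11]. This paper asks what it costs to evaluate these tools exactly.

We consider the lower-level solution map
$$S(x):=\arg\min_y\Big\{\tfrac12y^\top Qy+(Ax+a_0)^\top y:\ Ey\le Bx+b_0\Big\},\qquad x\in\mathbb R^n,\tag{1.1}$$
where $Q$ is symmetric and positive semidefinite. The upper-level objective $F$ is linear, the upper-level feasible set $X$ is a convex polyhedron, and all data are rational. The program is ill-posed if $S$ is multi-valued. Its original optimistic version is
$$(P_o)\qquad \min_{x\in X}\ \varphi_o(x):=\min_y\{F(x,y):\ y\in S(x)\}.$$

Zemkoho [21] showed that $(P_o)$ is locally and globally equivalent to minimizing the set-valued map $\mathcal F(x):=F(x,S(x))$. From this he derived, under boundedness and qualification assumptions, the necessary condition
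$$-\nabla_xF\in D^*S(\bar x|\bar y)(\nabla_yF)+N_X(\bar x).\tag{1.2}$$
He solved small examples by computing the regular normal cone to $\operatorname{gph}S$, then the limiting normal cone, and finally the solutions of (1.2). He also pointed out that a direct Newton-type method would need the normal cone to $\operatorname{gph}N_{\operatorname{gph}S}$, and expected this object to be difficult to handle.

To treat all orders at once, we put, for a closed set $\Omega$,
$$\Omega^{(0)}:=\Omega,\qquad \Omega^{(k+1)}:=\operatorname{gph}N_{\Omega^{(k)}}.$$
Up to signs and the order of coordinates, $(\operatorname{gph}S)^{(1)}$ records the coderivative of $S$ at all base points, and $(\operatorname{gph}S)^{(2)}$ records the second-order object just mentioned. The *coderivative problem of order $k$* for $S$ is to decide, from the data in (1.1) and a rational point, whether that point belongs to $(\operatorname{gph}S)^{(k)}$. The problem for $\mathcal F$ is defined in the same way.

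A variant of the motivating example of [21] shows where the difficulty comes from. Let $S(x)=\arg\min\{-xy: y\in[0,1]\}$, $F(x,y)=y$ and $X=[-1,1]$. The point $(0,1)$ is not a local minimizer of $F$ on $\operatorname{gph}S$. It nevertheless satisfies (1.2), because it is a limit of the local minimizers $(x,1)$ with $x>0$. So (1.2) says that *some* nearby point is no worse than *all* of its own neighbors. We prove that this alternation of quantifiers is intrinsic, and that every further differentiation adds exactly one more.

| Question | Complete for | Theorem |
|---|---|---|
| Coderivative problem of order $k$ for $S$ or $\mathcal F$ | $\Sigma^p_{k+1}$ | 2.5, 3.2 |
| The same for $S$, when $Q=0$ and $B=0$ | $\Sigma^p_k$ | 4.1 |
| Condition (1.2) at a given point, even for $n=3$ | $\Sigma^p_2$ | 3.2, 3.3 |
| Aubin property of a one-parameter affine variational inequality | $\Pi^p_2$ | 3.4 |

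For comparison, the decision version of linear bilevel optimization is only NP-complete [3, 10]. Recognizing and finding local solutions are NP-hard [18, 13], and global optimization remains NP-hard with one upper-level variable [16]. Higher levels of the hierarchy are known to appear with more levels of players [10] or with nonconvex polynomial data [2]. Here they arise from differentiation alone.

The closest results are those of Tian and So [17], continued in [20]. They prove hardness of stationarity tests for piecewise affine functions, at the first level of the hierarchy. In variational analysis, exact coderivative formulas are known for a fixed polyhedron [5, 9], upper estimates for moving constraints [4, 12], and a stratification procedure for unions of polyhedra [1]. We are not aware of an earlier completeness result beyond the first level for the limiting constructions, or of a complexity classification for their iterates.

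Section 2 treats the coderivatives of the general map (1.1). Section 3 deals with the optimality condition and the Aubin property, and Section 4 with fixed lower-level feasible sets.

## 2. CODERIVATIVES OF THE SOLUTION MAP

**2.1. Normal cones to polyhedral sets.** For a closed set $\Omega\subseteq\mathbb R^d$ and $z\in\Omega$, the regular normal cone $\widehat N_\Omega(z)$ consists of all $w$ with $\langle w,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Omega$. The graph of the limiting normal cone map $N_\Omega$ is the closure of the graph of $\widehat N_\Omega$. The coderivative of a map $\Psi$ is
$$D^*\Psi(x|y)(y^*):=\{x^*:\ (x^*,-y^*)\in N_{\operatorname{gph}\Psi}(x,y)\}.$$
A set is *polyhedral* if it is a finite union of convex polyhedra, called its pieces.

**Lemma 2.1.** *Let $\Omega$ be polyhedral.*

(a) *$w\in\widehat N_\Omega(z)$ if and only if $z$ is a local maximizer of $\langle w,\cdot\rangle$ on $\Omega$, that is, $z\in\Omega$ maximizes it on every piece containing $z$.*

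(b) *$w\in N_\Omega(z)$ if and only if $z$ lies in the closure of the set of these local maximizers.*

(c) *Every $\bar w$ has a neighborhood $W$ such that, for all $z$, $W\cap\widehat N_\Omega(z)\ne\emptyset$ implies $\bar w\in\widehat N_\Omega(z)$.*

*Proof.* The cone $\widehat N_\Omega(z)$ is the intersection of the normal cones at $z$ to the pieces containing $z$. This gives (a) and shows that $\widehat N_\Omega$ takes finitely many values, all closed. If $z_i\to z$ and $\widehat N_\Omega(z_i)\ni w_i\to w$, one value occurs along a subsequence, and it contains $w$. This gives (b). For (c), let $W$ avoid all values that do not contain $\bar w$. $\square$

Truth values are written as $\pm1$. A *$\Pi_m$ formula* $P(a)$ is a Boolean formula with free variables $a$, preceded by $m$ alternating blocks of quantifiers, the first one universal. Deciding $\exists a\,P(a)$ is $\Sigma^p_{m+1}$-complete [15]. Recall that $\Sigma_1^p=\mathrm{NP}$.

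Size means binary encoding length. We use two standard facts [14, Chapter 10].

- A solvable finite system of weak and strict linear inequalities in $d$ variables, each of size at most $h$, has a solution of size polynomial in $d$ and $h$, whatever the number of inequalities.
- A polyhedron described by inequalities of size at most $h$ is generated by points and rays of size polynomial in $d$ and $h$, and conversely.

A family of polyhedral sets, indexed by problem instances, is called *short* if the dimension and the size of each inequality describing a piece are polynomially bounded. The number of pieces and inequalities is not restricted. By the second fact, projections of short families are short.

**Proposition 2.2.** *Let $\Omega$ range over a short family. Then $\Omega^{(1)}$ is short. If membership of rational points in $\Omega$ is in $\Sigma^p_j$, $j\ge1$, then membership in $\Omega^{(1)}$ is in $\Sigma^p_{j+1}$. If $w\in\widehat N_\Omega(z)$ can be decided in polynomial time, then membership in $\Omega^{(1)}$ is in* NP.

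*Proof.* Let the pieces be described by integer inequalities with coefficients bounded by $2^h$, where $h$ is polynomial. Partition $\mathbb R^d$ into the relatively open cells of the arrangement of all hyperplanes with such coefficients. Then $\Omega$ is a union of cells, $\widehat N_\Omega$ is constant on each cell $\sigma$, and
$$\Omega^{(1)}=\bigcup_{\sigma\subseteq\Omega}\operatorname{cl}\sigma\times\widehat N_\Omega(\sigma).$$
Each $\widehat N_\Omega(\sigma)$ is an intersection of cones generated by vectors of polynomial size. Hence $\Omega^{(1)}$ is short.

For a rational $z$ with least common denominator $\Delta$, let $U(z)$ be the open cube of radius $(2^{h+1}d\Delta)^{-1}$ around $z$. It meets only those hyperplanes of the arrangement that pass through $z$. Thus, for $z'\in U(z)$, the segment $]z,z']$ lies in one cell, and a cell meets $U(z)$ exactly when its closure contains $z$. By Lemma 2.1, $w\in N_\Omega(z)$ is therefore equivalent to
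$$\exists z'\in U(z):\quad z'\in\Omega\ \text{ and }\ \forall z''\in U(z'):\ \big[z''\notin\Omega\ \text{ or }\ \langle w,z''-z'\rangle\le0\big].$$
Only the cell of $z'$ matters, so $z'$ can be restricted to rational points of polynomial size. The same holds for $z''$, since the counterexamples in a given cell form the solution set of a system of linear inequalities of polynomial size each.

The condition on $z'$ says that $w\in\widehat N_\Omega(z')$. It is the conjunction of a $\Sigma^p_j$ and a $\Pi^p_j$ condition. Both complexity bounds follow. $\square$

**2.2. One quantifier for each order.** A normal to $\Omega^{(1)}$ at $(z,w)$ depends on perturbations of $w$ as well as of $z$. To iterate a reduction, we therefore need to know $\Omega^{(1)}$ in a full neighborhood of the test point.

We say that $\Omega$ has the *model* $\Lambda$ at $\bar z$ if, after a permutation of coordinates, $\Omega-\bar z$ coincides near the origin with $\Lambda\times\{0\}^i\times\mathbb R^j$ for some $i,j$. The set $\Lambda$ may be empty. Near $\bar z$ we then have $N_\Omega=N_\Lambda\times\mathbb R^i\times\{0\}^j$. Consequently,
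$$\Lambda^{(1)}\text{ has the model }\Lambda'\text{ at }(0,\bar w)\ \Longrightarrow\ \Omega^{(1)}\text{ has the model }\Lambda'\text{ at }(\bar z,(\bar w,0,0)).\tag{2.1}$$

**Lemma 2.3.** *Let $\Omega\subseteq\mathbb R^p\times\mathbb R^r$ be polyhedral, with points written as $(u,\zeta)$. Let $\Lambda\subseteq\mathbb R^p$ be closed, $\bar w=(0,\bar\omega)$ and $\kappa>0$. Suppose that the following hold in a neighborhood of the origin.*

(H1) *All points $(u,0)$ belong to $\Omega$.*

(H2) *Every local maximizer of $\langle\bar\omega,\zeta\rangle$ on $\Omega$ has $\zeta=0$ and $u\in\Lambda$.*

(H3) *For each $u$ in a dense subset of $\Lambda$, we have $\langle\bar\omega,\zeta\rangle\le-\kappa\|\zeta\|$ on $\Omega$ near $(u,0)$.*

*Then $\Omega^{(1)}$ has the model $\Lambda$ at $(0,\bar w)$.*

*Proof.* Let $w=(u^*,\omega)$ lie in the neighborhood of Lemma 2.1(c), with $\|\omega-\bar\omega\|<\kappa$. We claim that, for $(u,\zeta)$ near the origin,
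$$w\in N_\Omega(u,\zeta)\iff u\in\Lambda,\quad\zeta=0,\quad u^*=0.$$
If $w$ is a regular normal at $(u,\zeta)$, so is $\bar w$. Then (H2) gives $u\in\Lambda$ and $\zeta=0$, and (H1) gives $u^*=0$. This extends to limiting normals by Lemma 2.1(b). Conversely, (H3) makes $(0,\omega)$ a regular normal at $(u,0)$ for a dense set of $u\in\Lambda$, and hence a limiting normal for all of them. $\square$

For $a\in\{\pm1\}^p$, let $O_a:=\{u:\ a_iu_i\ge0\text{ for all }i\}$. Let $O(P)$ be the union of the orthants $O_a$ for which $P(a)$ holds. Thus $0\in O(P)$ if and only if $\exists a\,P(a)$.

**Lemma 2.4.** *Fix $1\le i\le m$. From a $\Pi_m$ formula $P_m$ one can construct in polynomial time a $\Pi_i$ formula $P_i$ with the following property. If a polyhedral set $\Omega$ has the model $O(P_i)$ at a given point, in given coordinates, then $\Omega^{(m-i)}$ has the model $O(P_m)$ at an explicitly known point. That point belongs to $\Omega^{(m-i)}$ if and only if $\exists a\,P_m(a)$.*

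*Proof.* By (2.1), it suffices to construct $P_{j-1}$ from $P_j$ so that $O(P_{j-1})^{(1)}$ has the model $O(P_j)$. Write $P_j(a)=\forall b'\,\neg R(a,b')$ with a $\Pi_{j-1}$ formula $R$. Append one bit to form $b=(b',g)$ and put
$$P_{j-1}(a,b):=[b=\mathbf 1]\ \vee\ [g=-1\wedge R(a,b')].$$
After moving the quantifiers of $R$ to the front, this is a $\Pi_{j-1}$ formula. It always holds for $b=\mathbf1$, and $P_j(a)$ says that it holds for no other $b$.

Apply Lemma 2.3 to $O(P_{j-1})$ with $\bar\omega=-\mathbf1$. Condition (H1) is clear. The function $-\mathbf1^\top\zeta$ is unbounded above on $O_{(a,b)}$ whenever $b\ne\mathbf1$. So a local maximizer lies only in pieces $O_{(a,\mathbf1)}$, and it has $\zeta=0$. If $u\in O_a$, then $(u,0)$ lies in $O_{(a,b)}$ for every $b$. Hence $P_j(a)$ holds, which proves (H2). Finally, if $P_j(a)$ holds and $u\in\operatorname{int}O_a$, then all points of $O(P_{j-1})$ near $(u,0)$ have $\zeta\ge0$. This gives (H3). $\square$

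This step resembles propositional abduction, where one asks for a consistent set of hypotheses that entails prescribed conclusions. That problem is $\Sigma^p_2$-complete [6].

**2.3. The general solution map.** We can now state the first main result.

**Theorem 2.5.** *For every fixed $k\ge1$, the coderivative problem of order $k$ for $S$ is $\Sigma^p_{k+1}$-complete. Hardness holds for $Q=0$ and lower-level data with entries in $\{0,\pm1,\pm2\}$.*

*Proof.* By the Karush-Kuhn-Tucker conditions, $\operatorname{gph}S$ is a union of projections of polyhedra, one for each set of active constraints. So it is short, and membership in it is in NP. Applying Proposition 2.2 $k$ times gives the upper bound.

For hardness, Lemma 2.4 leaves the following task: given a $\Pi_1$ formula $P_1(a)$, $a\in\{\pm1\}^p$, construct $S$ such that $(\operatorname{gph}S)^{(1)}$ has the model $O(P_1)$. The usual transformation to conjunctive normal form gives a nonempty set $\mathcal C$ of clauses in variables $b\in\{\pm1\}^q$, each with three distinct variables, such that
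$$P_1(a)\iff\text{no }b\text{ satisfying }\mathcal C\text{ has }(b_1,\dots,b_p)=a.\tag{2.2}$$
Read each literal as a linear form $\pm v_j$, and let $\ell_C(v)$ be the sum of the literals of $C$. Thus $\ell_C(b)=-3$ if $b$ violates $C$, and $\ell_C(b)\in\{-1,1,3\}$ otherwise.

The leader chooses $x=(u,v)\in\mathbb R^p\times\mathbb R^q$. The follower chooses $y=(s,m,\alpha,t)\in\mathbb R\times\mathbb R^q\times\mathbb R^p\times\mathbb R$ to solve the linear program
$$\begin{aligned}\min\ \ & s+\mathbf1^\top m-u^\top\alpha\\ \text{s.t.}\ \ &|v_j|\le s,\quad |v_j|\le m_j\quad(j\le q),\\ &|\alpha_i|\le s,\quad|\alpha_i-v_i|\le t\quad(i\le p),\\ &0\le t\le2s,\quad -s-\ell_C(v)\le t\quad(C\in\mathcal C).\end{aligned}$$
Let $\underline t$ be the largest of the lower bounds on $t$. The other constraints imply $\underline t\le2s$. For $\|u\|_1<1$, the objective is at least $(1-\|u\|_1)s+\mathbf1^\top m$, and so $S(x)$ is given by
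$$s=\|v\|_\infty,\quad m_j=|v_j|,\quad|\alpha_i|\le s,\quad\alpha_i=s\operatorname{sign}u_i\ \text{ if }u_i\ne0,\quad\underline t\le t\le2s.$$
Put $\Delta:=\sum_j(s-m_j)$ and $F:=t-s+2\Delta$. We apply Lemma 2.3 on the region $\|u\|_1<1$, with $\zeta=(v,y)$ and $\bar w=-\nabla F$. Condition (H1) holds because $S(u,0)=\{0\}$.

For (H2), consider a local minimizer of $F$ on $\operatorname{gph}S$. It has $t=\underline t$. Suppose that $s>0$. If $|v_j|<s$ for some $j$, then increasing $|v_j|=m_j$ by a small $\varepsilon$ lowers $\Delta$ by $\varepsilon$ and raises $\underline t$ by at most $\varepsilon$, so $F$ decreases. Hence $v=sb$ for a sign vector $b$.

Since $\zeta$ can be multiplied by any positive number, $F=0$, that is, $\underline t=s$. The clause bounds are integer multiples of $2s$, so they are nonpositive. For each $i$ we have $|\alpha_i-v_i|\le s$. Thus either $\alpha_i=v_i$, or $|\alpha_i|<s$ and therefore $u_i=0$. We may then move $\alpha$ towards $(v_1,\dots,v_p)$, which lowers $\underline t$ and $F$. This contradiction shows that $s=0$, and so $\zeta=0$.

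Now choose $a$ with $u\in O_a$. If $a$ had an extension $b$ satisfying $\mathcal C$, the ray
$$v=sb,\quad m=s\mathbf1,\quad\alpha=sa,\quad t=0\qquad(s\ge0)$$
would lie in $\operatorname{gph}S$, with $F=-s$. Hence $P_1(a)$ holds, and (H2) follows.

For (H3), let $P_1(a)$ hold and $u\in\operatorname{int}O_a$, so that $\alpha=sa$. Choose a sign vector $b$ with $v\in O_b$. If $b_i\ne a_i$ for some $i\le p$, then $t\ge s+|v_i|\ge2s-\Delta$. Otherwise $b$ violates some clause $C$, and $t\ge-s-\ell_C(v)\ge2s-\Delta$. In both cases $F\ge s\ge\frac12\|\zeta\|_\infty$. $\square$

## 3. OPTIMALITY CONDITIONS

The construction above is ill-posed and perturbs the follower's costs. For condition (1.2), neither feature is needed. We call an instance *simple* if $Q=0$, $A=0$ and $S(x)$ is a singleton for every $x\in\mathbb R^n$.

If $S$ is single-valued on $\mathbb R^n$, then it is affine on each of finitely many polyhedra covering $\mathbb R^n$, and so it is continuous. In this case Lemma 2.1 gives
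$$\xi\in\nabla_xF+D^*S(x|S(x))(\nabla_yF)\iff x\in\operatorname{cl}\{\text{local minimizers of }\varphi_o-\langle\xi,\cdot\rangle\}.\tag{3.1}$$
The set on the left is the limiting subdifferential $\partial\varphi_o(x)$. For $\bar x\in\operatorname{int}X$, condition (1.2) reads $0\in\partial\varphi_o(\bar x)$.

**3.1. Checking stationarity.** A *circuit* is a list of assignments $y_i=\max\{0,L_i(x,y_1,\dots,y_{i-1})\}$ with an output $L_0(x,y)$, where the $L_i$ are rational affine functions. Circuits can form sums, minima, maxima and absolute values. The next lemma uses the known device of rapidly decreasing weights; cf. [7, 16].

**Lemma 3.1.** *From a circuit without constant terms one can construct in polynomial time a simple instance for which $\varphi_o$ is the output of the circuit.*

*Proof.* Let $\kappa$ bound the absolute values of the coefficients, and put $\delta=1/(3+3\kappa)$. Take $F=L_0$, and let the follower minimize $\sum_i\delta^iy_i$ subject to $y_i\ge0$ and $y_i\ge L_i(x,y)$.

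Let $y^*$ be the values computed by the circuit and let $y$ be feasible. Put $d=y-y^*$ and $s_i=y_i-\max\{0,L_i(x,y)\}\ge0$. Then $|d_i-s_i|\le\kappa\sum_{j<i}|d_j|$, and induction gives $|d_i-s_i|\le\sum_{j<i}(1+\kappa)^{i-j}s_j$. Therefore
$$\sum_i\delta^id_i\ \ge\ \sum_j\delta^js_j\Big(1-\sum_{l\ge1}3^{-l}\Big)=\frac12\sum_j\delta^js_j.$$
The right-hand side is positive unless $y=y^*$. $\square$

**Theorem 3.2.** (a) *Deciding (1.2) at a given rational point is $\Sigma^p_2$-complete.*

(b) *For simple instances, it is $\Sigma^p_2$-hard to distinguish the case $0\in\partial\varphi_o(0)$ from the case in which $\|\xi\|_1\ge1$ for all $x\in\mathbb R^n$ and all $\xi\in\partial\varphi_o(x)$. Here $\varphi_o$ can be taken $3$-Lipschitz for the maximum norm.*

(c) *For every fixed $k\ge1$, the coderivative problem of order $k$ for $\mathcal F$ is $\Sigma^p_{k+1}$-complete, even for simple instances.*

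*Proof.* Condition (1.2) asks for $\nu\in N_X(\bar x)$ with $-\nabla F-(\nu,0)\in N_{\operatorname{gph}S}(\bar x,\bar y)$. As $(\operatorname{gph}S)^{(1)}$ is short, $\nu$ can be taken of polynomial size and guessed. The set $\operatorname{gph}\mathcal F$ is a linear image of $\operatorname{gph}S$, so it is short and membership in it is in NP. Proposition 2.2 now gives the upper bounds.

For hardness, take $\mathcal C$ as in (2.2). Let $\mu(u,v)$ be the smallest of the numbers
$$\max\{\ell(v):\ell\text{ a literal of }C\}\quad(C\in\mathcal C),\qquad\max\{u_i,-v_i\},\quad\max\{-u_i,v_i\}\quad(i\le p).$$
By Lemma 3.1 there is a simple instance with
$$\varphi_o(u,v)=\|v\|_\infty-2\mu(u,v).$$
Note that $\mu(u,0)=\varphi_o(u,0)=0$. In each of the following cases, $\varphi_o$ has a directional derivative at most $-1$ in a direction of maximum norm one.

1. If $\mu>0$, move every nonzero coordinate away from zero at unit speed. Both $\mu$ and $\|v\|_\infty$ grow at unit speed.
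2. If $\mu\le0$ and $v\ne0$, move every nonzero coordinate towards zero at unit speed. Then $\|v\|_\infty$ falls at unit speed, and $\mu$ does not decrease.
3. If $v=0$, $u\in O_a$, and $a$ has an extension $b$ satisfying $\mathcal C$, move in the direction $(a,b)$. After time $\varepsilon$ we have $\mu\ge\varepsilon=\|v\|_\infty$.

Thus every local minimizer lies in $O(P_1)\times\{0\}$.

Conversely, let $P_1(a)$ hold and $u\in\operatorname{int}O_a$. Then $\mu(u,v)\le0$ for all $v$, since otherwise the signs of $v$ would give a satisfying extension of $a$. Hence $\varphi_o(u,v)\ge\|v\|_\infty$.

If $\exists a\,P_1(a)$, it follows from (3.1) that $0\in\partial\varphi_o(0)$. Otherwise the three cases cover every point, and $\varphi_o-\langle\xi,\cdot\rangle$ has no local minimizer when $\|\xi\|_1<1$. This proves (b), and also (a) with $X=[-1,1]^n$.

We have also verified (H1)–(H3) for $\operatorname{gph}\mathcal F=\{(u,v,z):z=\varphi_o(u,v)\}$, with $\zeta=(v,z)$, $\bar\omega=(0,-1)$ and $\Lambda=O(P_1)$. So (c) follows from Lemmas 2.3 and 2.4. $\square$

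These instances satisfy the closedness, boundedness and qualification assumptions of [21, Theorem 2.3] at the origin. Part (b) shows that the difficulty persists when tolerances are allowed in the residual and in the point.

**3.2. The number of upper-level variables.** We next show that three variables suffice for hardness. For simple instances and interior points, two do not, unless the hierarchy collapses.

**Theorem 3.3.** *Deciding (1.2) is $\Sigma^p_2$-complete for simple instances with $n=3$, $X=[-1,1]^3$ and $\bar x=0$. For simple instances with $n\le2$ and $\bar x\in\operatorname{int}X$, it can be decided in polynomial time with two queries to an* NP *oracle.*

*Proof.* We reduce from the question $\exists a\,\forall b\ \neg R(a,b)$, where $a,b\in I:=\{0,\dots,2^l-1\}$ and $R$ is a Boolean formula in their binary digits. Reading digits from a real parameter is a standard technique; cf. [7, 16].

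Let $[\,\cdot\,]$ denote projection onto $[0,1]$. Starting from $t_l=r_l=\sigma$, define for $j=l-1,\dots,0$
$$t_j=\big|t_{j+1}-2^j+\tfrac12\big|-\tfrac12,\qquad\beta_j=[4(r_{j+1}-2^j)+2],\qquad r_j=r_{j+1}-2^j\beta_j.$$
The first recursion folds $\{0,\dots,2^{j+1}-1\}$ onto $\{0,\dots,2^j-1\}$ and preserves the distance to these sets. So $\rho(\sigma):=|t_0|=\operatorname{dist}(\sigma,I)$. If $\rho(\sigma)\le\frac14$, then $\beta(\sigma)$ lists the digits of the nearest element of $I$.

Let $\widetilde R$ be a circuit with values in $[0,1]$ that equals $1$ on the digit vectors satisfying $R$ and $0$ on the other digit vectors. It is obtained by using $\min$, $\max$ and $1-(\cdot)$ for the connectives and projecting the result. Put
$$\psi(\sigma,\alpha):=8\rho(\sigma)+1-2\widetilde R(\alpha,\beta(\sigma)),\qquad\psi_a(\sigma):=\psi(\sigma,\beta(a)).$$
Then $\psi\ge-1$, and $\psi>1$ where $\rho(\sigma)>\frac14$. For $b\in I$ and $|\sigma-b|\le\frac14$, we have $\psi_a(\sigma)=8|\sigma-b|-1$ if $R(a,b)$ holds, and $\psi_a(\sigma)=8|\sigma-b|+1$ otherwise.

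Multiplying every constant term of a circuit $g$ by a new input $\lambda$ gives a circuit $g^\sharp$ with $g^\sharp(\lambda,z)=\lambda g(z/\lambda)$ for $\lambda>0$. Its values at $\lambda=0$ follow by continuity. For instance, $\psi^\sharp(0,\sigma,\alpha)=8|\sigma|$. With $r=\rho(x_1)$ and $\gamma_j=\min\{r,\beta_j(x_1)\}$, define
$$h(x_1,x_2):=\psi^\sharp(r,x_2,\gamma)+4\max\{0,r-\tfrac18\}.$$

We claim that the local minimizers of $h$ with value zero are exactly the points $(a,0)$ with $a\in I$ and $\forall b\ \neg R(a,b)$. Since $h\ge3r-\frac12$, any zero of $h$ has $r<\frac14$. Let $a\in I$ be nearest to $x_1$. In this region the first term of $h$ equals $r\psi_a(x_2/r)$ for $r>0$, and $8|x_2|$ for $r=0$. At a zero of $h$ there are three possibilities.

- If $r>\frac18$, contracting the point towards $(a,0)$ by the factor $1-\varepsilon$ lowers $h$ by $\varepsilon/2$.
- If $0<r\le\frac18$, then $x_2/r$ is a zero of $\psi_a$. Since $\psi_a$ changes sign at each of its zeros, varying $x_2$ lowers $h$.
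- If $r=0$, the point is $(a,0)$. It is a local minimizer exactly when $\psi_a\ge0$, that is, when $\forall b\ \neg R(a,b)$.

This proves the claim.

Now use Lemma 3.1 to realize $\varphi_o(x_0,x_1,x_2)=h^\sharp(|x_0|,x_1,x_2)$. This function is positively homogeneous. Hence $0\in\partial\varphi_o(0)$ exactly when it has a local minimizer, and every local minimizer has value zero. Those with $x_0\ne0$ correspond to the local minimizers of $h$ with value zero.

For $x_0=0$, we have $\varphi_o(0,x_1,x_2)\ge3|x_1|$ and $\varphi_o(0,0,x_2)=8|x_2|$, so only the origin remains. If it is a local minimizer, then $h\ge0$, and $(0,0)$ is a local minimizer of $h$ with value zero. This completes the reduction.

For the second assertion we may assume $n=2$. The function $\varphi_o$ can be evaluated in polynomial time. It is affine on the closed cells of an arrangement as in the proof of Proposition 2.2, and its local minimizers form a union of cells. So (1.2) holds if and only if $\bar x$ is a local minimizer, which is a coNP question, or some $x\in U(\bar x)\setminus\{\bar x\}$ of polynomial size is one.

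On $U(\bar x)$, the function $\varphi_o-\varphi_o(\bar x)$ is positively homogeneous about $\bar x$. Choose a rational $\eta\ne0$ orthogonal to $x-\bar x$ with $x\pm\eta\in U(x)\cap U(\bar x)$. Then $x$ is a local minimizer exactly when $\varphi_o(\bar x)=\varphi_o(x)\le\varphi_o(x\pm\eta)$. The second alternative is therefore an NP question. $\square$

**3.3. The Aubin property and exact formulas.** A map $T$ with closed graph has the Aubin, or Lipschitz-like, property at a point of its graph if and only if its coderivative there maps $0$ to $\{0\}$. This is the Mordukhovich criterion [11, Theorem 4.10].

**Theorem 3.4.** *Let $K$ be a product of copies of $\mathbb R$ and $\mathbb R_+$, let $M$ and $g$ be rational, and put*
$$T(\pi):=\{z:\ 0\in Mz+\pi g+N_K(z)\},\qquad\pi\in\mathbb R.$$
*Deciding whether $T$ has the Aubin property at $(0,0)$ is $\Pi^p_2$-complete.*

*Proof.* The criterion says that neither $(1,0)$ nor $(-1,0)$ belongs to $N_{\operatorname{gph}T}(0,0)$. This is in $\Pi^p_2$ by Proposition 2.2.

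For hardness, take the circuit for $\varphi_o$ from Theorem 3.3, with $m$ assignments. Let $z=(x,y,r)\in K=\mathbb R^3\times\mathbb R^m_+\times\mathbb R_+$. Let the row of $Mz+\pi g$ for $y_i$ be $y_i-L_i(x,y)$, the row for $x_0$ be $L_0(x,y)+r-\pi$, and the remaining rows be zero. Then $\operatorname{gph}T$ is parametrized homeomorphically by $(x,r)\in\mathbb R^3\times\mathbb R_+$, with $\pi=\varphi_o(x)+r$.

The coordinate $\pi$ has no local maximizer on $\operatorname{gph}T$. Its local minimizers are given by $r=0$ and the local minimizers of $\varphi_o$. By Lemma 2.1, the Aubin property holds exactly when $0\notin\partial\varphi_o(0)$. $\square$

When the whole constant term is the parameter, the critical face condition of Dontchev and Rockafellar [5] places the question in coNP. For restricted parametrizations, sufficient conditions are available [8]. Theorem 3.4 shows that no characterization of the coNP kind covers them, unless the hierarchy collapses.

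Call a *multiplier description* of a set any representation of it as a projection of a set defined by rational linear inequalities joined by "and" and "or". For the data (1.1), the usual coderivative estimates by multipliers, index sets and complementarity conditions have this form and polynomial size.

**Corollary 3.5.** *Suppose that the polynomial hierarchy does not collapse.*

(a) *Condition (1.2) cannot be decided in polynomial time even with an* NP *oracle, although such an oracle suffices to find a global solution of $(P_o)$ whenever one exists.*

(b) *For no $k\ge1$ can the coderivative problem of order $k+1$ for $S$ be solved in polynomial time with an oracle for order $k$.*

(c) *The sets $(\operatorname{gph}S)^{(1)}$ do not admit multiplier descriptions of polynomial size, however much time is allowed for finding them.*

*Proof.* A global solution is found by binary search on the optimal value and NP queries for an active set attaining it. The negative statements in (a) and (b) follow from Theorems 3.2 and 2.5, because $\Sigma^p_{j+1}\subseteq\mathrm P^{\Sigma^p_j}$ implies a collapse.

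For (c), choose for each $p$ a clause set of polynomial size such that $P_1$ in (2.2) describes the words of length $p$ in a fixed coNP-complete language. Take the linear program from Theorem 2.5. Its proof shows that $-\nabla F$ is a limiting normal at $u=a/(2p)$, $\zeta=0$ exactly when $P_1(a)$ holds. Descriptions of polynomial size would thus give $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which collapses the hierarchy [19]. $\square$

## 4. FIXED LOWER-LEVEL FEASIBLE SETS

We now let $Q=0$ and $B=0$. The basic case is
$$S(x)=\arg\min\{-x^\top y:\ y\in K\}\tag{4.1}$$
for a convex polyhedron $K$ given by inequalities. Here $\operatorname{gph}S$ is $K^{(1)}$ with its two blocks exchanged, so the problem of order $k$ is membership in $K^{(k+1)}$.

Let $K$ be a cone. Write $K^\circ$ for its polar, and $H^*:=K^\circ\cap H^\perp$ for a face $H$. Dontchev and Rockafellar [5] showed that the regular normal cone to $K^{(1)}$ at $(y,\nu)$ is $(H-G)^\circ\times(H-G)$, where $G$ is the smallest face containing $y$ and $H=K\cap\nu^\perp$. Taking closures gives
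$$K^{(2)}=\bigcup_{G\subseteq H}\Pi(G,H),\qquad\Pi(G,H):=G\times H^*\times(H-G)^\circ\times(H-G),\tag{4.2}$$
where $G,H$ range over the faces of $K$. We write the points of $K^{(2)}$ as $(y,\nu,\xi,\eta)$. One might expect similar formulas at all orders. In fact, this structure saves exactly one level.

**Theorem 4.1.** *For every fixed $k\ge1$, the coderivative problem of order $k$ for $S$ with $Q=0$ and $B=0$ is $\Sigma^p_k$-complete. Hardness holds for (4.1) with a polytope $K$. In particular, membership in $K^{(k+1)}$ is $\Sigma^p_k$-complete for convex polytopes given by inequalities.*

*Proof.* **Upper bound.** The set $\operatorname{gph}S$ is the union of the products $\{x:\Phi\subseteq S(x)\}\times\Phi$ over the faces $\Phi$ of the feasible set. Also, $S(x)$ and $S^{-1}(y)$ are convex. Hence $(x^*,y^*)$ is a regular normal at $(x,y)$ exactly when $x$ maximizes $\langle x^*,\cdot\rangle$ on $S^{-1}(y)$ and $y$ maximizes $\langle y^*,\cdot\rangle$ on $S(x)$. Both conditions can be checked by linear programming. Proposition 2.2 gives membership in NP for $k=1$, and then in $\Sigma^p_k$ for all $k$.

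For hardness we construct pointed cones $K$. All test points have $y=0$, so intersecting $K$ with the cube $\|y\|_\infty\le1$ changes nothing. We write $e_t$ for the unit vector of a coordinate $t$, and $t(z)$ for that coordinate of a vector $z$.

**Orders one and two.** Take $\mathcal C$ as in (2.2). Let $\Theta$ be the cone of all $\lambda=(r^+,r^-,\lambda_0,\sigma,\vartheta)$ with
$$r^\pm\in\mathbb R^p_+,\qquad|\sigma_j|\le\lambda_0\ \ (j\le q),\qquad\lambda_0+\ell_C(\sigma)\ge0\ \ (C\in\mathcal C),\qquad0\le\vartheta\le\lambda_0.$$
Put $s_j^\pm:=\lambda_0\pm\sigma_j+r_j^\pm$, where $r_j^\pm:=0$ for $j>p$, and
$$Z:=\{\lambda\in\Theta:\ \min\{s_j^+,s_j^-\}=0\text{ for all }j\}.$$
This is a union of faces of $\Theta$. A point of $\Theta$ lies in $Z$ exactly when $r^+\perp r^-$ and one of the following holds:

- $\lambda_0=0$;
- $\sigma=\lambda_0b$ for some $b$ satisfying $\mathcal C$, and $r^+-r^-\in O_{(b_1,\dots,b_p)}$.

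Consequently, $\lambda_0$ has a local maximizer on the cone $Z$ if and only if $\exists a\,P_1(a)$. Define
$$K:=\{(\lambda,\gamma,t):\ \lambda\in\Theta,\ t\ge0,\ -t\le\gamma_j\le s_j^\pm+t\ \ (j\le q)\}.$$
For a face $\Phi$ of $\Theta$, let $H_\Phi:=K\cap\{\lambda\in\Phi\}$. No inequality involving $t$ is tight at $e_t$ or at $e_t+e_\vartheta$. So every face of $K$ whose span contains one of these vectors is some $H_\Phi$.

Let $|\lambda|:=\lambda_0+\mathbf1^\top r^++\mathbf1^\top r^-$, and consider the linear form
$$\xi_\varepsilon:=\mathbf1^\top\gamma-(q+1)t-\varepsilon|\lambda|.$$
Its maximum over the admissible $\gamma$ is $\sum_j\min\{s_j^+,s_j^-\}-t-\varepsilon|\lambda|$. If $\Phi\subseteq Z$, then $\xi_0\le0$ on $H_\Phi$, and $\xi_\varepsilon<0$ on $H_\Phi\setminus\{0\}$ for $\varepsilon>0$. If $\Phi\not\subseteq Z$, then $\Phi$ contains a point of polynomial size with $s_j^+,s_j^-\ge1$ for some $j$. We can therefore fix $\varepsilon>0$ of polynomial size such that $\xi_0$ and $\xi_\varepsilon$ both take positive values on every such $H_\Phi$.

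For $k=1$, take $p=0$. We claim that $(0,0,\xi_0,e_t+e_\vartheta)\in K^{(2)}$ exactly when $\mathcal C$ is satisfiable. If the point lies in $\Pi(G,H)$, then $H=H_\Phi$ with $\{0\}\ne\Phi\subseteq Z$, which yields a satisfying assignment.

Conversely, given a satisfying $b$, take $H=K\cap\{\sigma=\lambda_0b\}$ and $G=H\cap\{t=0\}$. Then $\xi_0\le0$ on $H$, and $\xi_0=0$ on $G$. The point with $\lambda_0=1$, $\sigma=b$ and all other coordinates zero lies in $G$, and adding $e_t+e_\vartheta$ to it gives a point of $H$. This proves the claim and NP-hardness.

For $k=2$, let $\bar z=(0,0,\xi_\varepsilon,e_t)$. The pieces of (4.2) through $\bar z$ are exactly $\Pi(\{0\},H_\Phi)$ with $\Phi\subseteq Z$. Near $\bar z$, such a piece is given by $y=0$, $\nu\in H_\Phi^*$ and $\lambda(\eta)\in\Phi$, with all other coordinates free. Choose $y^0\in\operatorname{int}K$, and let $\bar w$ represent the function
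$$\langle y^0,\nu\rangle+\lambda_0(\eta).$$
Its local maximizers near $\bar z$ are the points where $\nu=0$ and $\lambda(\eta)$ is a local maximizer of $\lambda_0$ on $Z$. By Lemma 2.1, $(\bar z,\bar w)\in K^{(3)}$ if and only if $\exists a\,P_1(a)$.

**Orders $k\ge3$.** By Lemma 2.4 with $i=2$ and $m=k-1$, it suffices to construct $K$ such that $K^{(4)}$ has the model $O(P_2)$ for a given $\Pi_2$ formula $P_2$. Choose three-literal clauses $\mathcal C$ so that $P_2(a)$ says: for every $b$, some assignment $\tau$ satisfying $\mathcal C$ begins with $(a,b)$. We proceed in three steps.

*Step 1: a function whose local maximizers encode $P_2$.* Let $c=(u,v)\in\mathbb R^N$. Here $u$ has a coordinate $u_i$ for each of the $p$ bits of $a$, while $v$ has a coordinate $v_j$ for each bit of $b$ and a coordinate $v_C$ for each clause. Put $\kappa=1/(2N)$ and
$$M(c):=\min_\tau\Big[\sum_i\max\{0,-\tau_iu_i\}+\sum_j\max\{0,-\tau_{p+j}v_j\}+\sum_{C\text{ violated by }\tau}|v_C|\Big],$$
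$$g(c):=M(c)-\kappa\|v\|_1.$$
Then $g(u,0)=0$. If $P_2(a)$ holds and $u\in O_a$, then $M=0$ and $g=-\kappa\|v\|_1$. Every local maximizer of $g$ lies in $O(P_2)\times\{0\}$, by the following cases.

- If $M(c)>0$, multiply by $1+\varepsilon$ all coordinates of absolute value at most $M(c)$. These include all coordinates contributing to the sum for an optimal $\tau$. For small $\varepsilon$, the value $M$ grows by $\varepsilon M$, while $\kappa\|v\|_1$ grows by at most $\varepsilon M/2$.
- If $M(c)=0$ and $v\ne0$, shrinking $v$ increases $g$.
- If $v=0$, $u\in O_a$ and $P_2(a)$ fails, choose $b$ so that $(a,b)$ has no satisfying extension. At $(u+\varepsilon a,\varepsilon b,\varepsilon\mathbf1)$ we have $M\ge\varepsilon$, and so $g\ge\varepsilon/2$.

Append to $\tau$ a fresh bit for each coordinate of $v$, and use $-|s|=\min\{s,-s\}$. This puts $g$ in the form
$$g(c)=\min_{\tau\in\{\pm1\}^r}g_\tau(c),\qquad g_\tau(c)=\sum_{l=1}^Ng_l(\tau,c_l).$$
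Each $g_l(\tau,\cdot)$ is the support function of a compact interval $I_l(\tau)$ that depends on at most four bits of $\tau$.

*Step 2: an epigraph.* Let $V_1=\{(\pm2,\pm2)\}$ and $V_{-1}=\{(\pm3,0),(0,\pm3)\}$. These eight points are the vertices of an octagon. The support functions of $V_1$ and $V_{-1}$ are norms on $\mathbb R^2$, denoted by $n_1$ and $n_{-1}$.

Let $D$ be the product of $r$ copies of the octagon. Each vertex $\sigma$ of $D$ determines $\tau(\sigma)$ through $\sigma_i\in V_{\tau_i}$. With $\beta=(\beta_1,\dots,\beta_r)\in(\mathbb R^2)^r$, put
$$\begin{aligned}\Lambda&:=\{(\beta_0,\beta,c):\ \beta_0+\langle\beta,\sigma\rangle+g_{\tau(\sigma)}(c)\ge0\text{ for all vertices }\sigma\}\\&\phantom{:}=\Big\{(\beta_0,\beta,c):\ \beta_0\ge\max_\tau\Big[\sum_in_{\tau_i}(\beta_i)-g_\tau(c)\Big]\Big\}.\end{aligned}$$
Apply Lemma 2.3 to this set, with $\zeta=(\beta_0,\beta,v)$ and the objective $-\beta_0$. Condition (H1) follows from $g(u,0)=0$.

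A local minimizer of $\beta_0$ has $\beta=0$, since otherwise shrinking $\beta$ lowers every bracket. Then $c$ is a local maximizer of $g$, and Step 1 gives (H2). If $P_2(a)$ holds and $u\in\operatorname{int}O_a$, then $\beta_0\ge\|\beta\|+\kappa\|v\|_1$ on $\Lambda$, which gives (H3). So $\Lambda^{(1)}$ has the model $O(P_2)$.

*Step 3: a convex cone for which $K^{(3)}$ has the model $\Lambda$.* We first describe by polynomially many inequalities a polytope in $D\times\mathbb R^N$ whose fiber over each vertex $\sigma$ is the box $\prod_lI_l(\tau(\sigma))$.

For each $l$, consider the product of the at most four octagons on which $I_l$ depends. Place the prescribed interval over each of its vertices and take the convex hull. This polytope has bounded dimension and boundedly many vertices, and its fibers over those vertices are unchanged. Imposing all these hull conditions gives a system $W\gamma\le V\sigma+h$, computable in polynomial time. As the boxes are nonempty and bounded, $W\gamma\le0$ implies $\gamma=0$. Define
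$$K:=\{(\lambda_0,\sigma,\gamma,t):\ \lambda_0\ge0,\ \sigma\in\lambda_0D,\ t\ge0,\ W\gamma\le V\sigma+\lambda_0h+t\mathbf1\}.$$
Then $\lambda_0+t>0$ on $K\setminus\{0\}$.

The vector $e_t$ lies in the relative interior of the face $H_0:=K\cap\{\lambda_0=0\}$, and no inequality involving $t$ is tight there. Hence every face strictly containing $H_0$ contains
$$H_{\hat\sigma}:=K\cap\{\sigma=\lambda_0\hat\sigma\}$$
for some vertex $\hat\sigma$ of $D$.

By Hoffman's error bound [14, Chapter 10], there is a constant $L$ such that, on $H_{\hat\sigma}$, the vector $\gamma$ lies within distance $Lt$ of $\lambda_0$ times the box over $\hat\sigma$. For $\xi=(\beta_0,\beta,c,\theta)$ close to $-e_t$ we have $L\|c\|+\theta<0$. Therefore
$$\xi\in H_{\hat\sigma}^\circ\iff\beta_0+\langle\beta,\hat\sigma\rangle+g_{\tau(\hat\sigma)}(c)\le0.\tag{4.3}$$

We apply Lemma 2.3 to $K^{(2)}$ around $\bar z=(0,0,-e_t,e_t)$, with the objective
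$$J:=\lambda_0(y)+t(y)+\lambda_0(\nu)+\lambda_0(\eta).$$
The role of $\zeta$ is played by $(y,\nu,\lambda_0(\eta),\sigma(\eta))$, and that of $u$ by the remaining coordinates.

Only pieces through $\bar z$ matter, and they all have $H\supseteq H_0$. The function $J$ is unbounded above on such a piece if $G\ne\{0\}$ or $H\ne H_0$. This leaves
$$\Pi_0:=\{0\}\times H_0^*\times H_0^\circ\times H_0.$$
Since $-e_t\in\operatorname{int}H_0^\circ$ and $e_t\in\operatorname{ri}H_0$, this piece contains all points near $\bar z$ with $\zeta=0$. This is (H1).

The cone $H_0^*$ is the polar of the cone over $D$, with zero $\gamma$- and $t$-coordinates appended. As $0\in\operatorname{int}D$, there is $\kappa'>0$ such that
$$J=\lambda_0(\nu)\le-\kappa'\|\zeta\|\quad\text{on }\Pi_0.\tag{4.4}$$
A local maximizer of $J$ near $\bar z$ thus lies in $\Pi_0$, has $\zeta=0$, and lies in none of the pieces $\Pi(\{0\},H_{\hat\sigma})$. By (4.3), it has $(\beta_0,\beta,c)\in\Lambda$. This is (H2).

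For (H3), consider points with $\zeta=0$ at which all inequalities defining $\Lambda$ are strict and $\xi$ is orthogonal to no extreme ray of $K$. They are dense among the points with $\zeta=0$ and $(\beta_0,\beta,c)\in\Lambda$, as one sees by increasing $\beta_0$ and then perturbing $\xi$. A piece containing such a point has $G=\{0\}$, because $\xi\perp G$. It has $H=H_0$ by (4.3). So $K^{(2)}$ coincides with $\Pi_0$ near that point, and (4.4) gives (H3).

Thus $K^{(3)}$ has the model $\Lambda$. By Step 2 and (2.1), $K^{(4)}$ has the model $O(P_2)$, which completes the proof. $\square$

## 5. DISCUSSION

The results explain the division in the literature between exact formulas for fixed polyhedra and upper estimates for moving ones. Unless the polynomial hierarchy collapses, the estimates cannot be turned into exact multiplier formulas of polynomial size.

They also measure the difficulty anticipated in [21]. The second-order object needed for a direct Newton-type method is $\Sigma^p_3$-complete, two levels above the global problem that the method is meant to solve. For a fixed polytope it is still $\Sigma^p_2$-complete.

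These are worst-case statements about membership in the full coderivative. They do not exclude algorithms that use a single element of it, or that exploit nondegeneracy. They also do not concern the search for some stationary point, as opposed to the test of a prescribed one.

Two questions remain open here. We have located the threshold in the number of upper-level variables only at first order, and only for simple instances at interior points. For polynomial lower-level data, the lower bounds carry over, but Proposition 2.2 does not apply and the exact classes remain to be determined.

## REFERENCES

[1] L. Adam, M. Červinka, and M. Pištěk. Normally admissible stratifications and calculation of normal cones to a finite union of polyhedral sets. *Set-Valued Var. Anal.*, 24:207–229, 2016.

[2] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. Geometric and computational hardness of bilevel programming. arXiv:2407.12372, 2024.

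[3] C. Buchheim. Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. *Oper. Res. Lett.*, 51(6):618–622, 2023.

[4] S. Dempe, B.S. Mordukhovich, and A.B. Zemkoho. Sensitivity analysis for two-level value functions with applications to bilevel programming. *SIAM J. Optim.*, 22(4):1309–1343, 2012.

[5] A.L. Dontchev and R.T. Rockafellar. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.*, 6(4):1087–1105, 1996.

[6] T. Eiter and G. Gottlob. The complexity of logic-based abduction. *J. ACM*, 42(1):3–42, 1995.

[7] J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *Proc. STOC*, 2024. arXiv:2311.13738.

[8] H. Gfrerer and J.V. Outrata. On Lipschitzian properties of implicit multifunctions. *SIAM J. Optim.*, 26(4):2160–2189, 2016.

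[9] R. Henrion, B.S. Mordukhovich, and N.M. Nam. Second-order analysis of polyhedral systems in finite and infinite dimensions with applications to robust stability of variational inequalities. *SIAM J. Optim.*, 20(5):2199–2227, 2010.

[10] R.G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Math. Program.*, 32:146–164, 1985.

[11] B.S. Mordukhovich. *Variational analysis and generalized differentiation. I: Basic theory*. Berlin: Springer, 2006.

[12] B.S. Mordukhovich and J.V. Outrata. Coderivative analysis of quasi-variational inequalities with applications to stability and optimization. *SIAM J. Optim.*, 18(2):389–412, 2007.

[13] O.A. Prokopyev and T.K. Ralphs. On the complexity of finding locally optimal solutions in bilevel linear optimization. *Oper. Res.*, 2026. doi:10.1287/opre.2024.1411.

[14] A. Schrijver. *Theory of linear and integer programming*. Chichester: Wiley, 1986.

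[15] L.J. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.*, 3(1):1–22, 1976.

[16] N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

[17] L. Tian and A.M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. *Proc. SODA*, 2025.

[18] L. Vicente, G. Savard, and J. Júdice. Descent approaches for quadratic bilevel programming. *J. Optim. Theory Appl.*, 81(2):379–399, 1994.

[19] C.K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoret. Comput. Sci.*, 26(3):287–300, 1983.

[20] Y. Ye. Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses. arXiv:2605.10219, 2026.

[21] A.B. Zemkoho. Solving ill-posed bilevel programs. *Set-Valued Var. Anal.*, 24:423–448, 2016.
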